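# Binarizing Horn Formulas Over Chains With Few Variables and Few Clauses

Claude

*Autonomous unpublished manuscript*

## Abstract

Rules learned from ordered data compare attributes with thresholds. A Boolean learner can process such data only after binarization, and the usual codes present a dilemma. Over a chain of $n$ values, the order code spends $n-1$ bits on each attribute, whereas the binary code can turn one rule on $w$ attributes into a number of Boolean clauses exponential in $w$. We ask whether every code faces this dilemma.

We consider arbitrary codes that treat each attribute separately, and Boolean formulas without auxiliary variables that have to be correct on encoded data. In this setting the dilemma can be avoided: with $O(w^2\log^3 n)$ bits per attribute, every Horn clause on $w$ attributes translates exactly into $O(w\log n)$ Boolean Horn clauses. We also prove lower bounds for all codes. With $n^\alpha$ bits, the optimal number of clauses is exactly $\lfloor 1/\alpha\rfloor w+1$, provided that $0<\alpha<1$, the number $1/\alpha$ is not an integer, $w=n^{o(1)}$, and $n$ is large. The number of bits needed for polynomially many clauses is $\min(n,w^2)$, up to factors polylogarithmic in $n$. Even for codes chosen after the formula is known, the worst-case cost per clause at $n^\alpha$ bits remains asymptotically the same.

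**2012 ACM Subject Classification** Theory of computation → Logic; Theory of computation → Machine learning theory

**Keywords and phrases** Horn clauses, signed logic, binarization, range encoding, superimposed codes, lower bounds.

## 1 Introduction and Summary of Results

In [8], Hermann and Salzer presented offline and online algorithms that learn Horn formulas directly over a finite chain, using the signed logic of Gil et al. [7]. Their motivation is to avoid *binarization*. They argue informally that a compact code hides the structure of the domain, while a code respecting this structure needs too many Boolean variables.

The two standard codes support this view. Consider the Horn clause $(x_1\le d_1)\vee\cdots\vee(x_w\le d_w)$ over a chain of $n$ values. The order code has one bit for each threshold, and the clause remains a single clause. The binary code has only $\lceil\log n\rceil$ bits, but each inequality becomes a conjunction of up to $\lceil\log n\rceil$ clauses, and distributivity produces up to $\lceil\log n\rceil^w$ of them. This leaves open what all the other codes can do. Given $k$ bits per variable, how many Boolean clauses does one Horn clause cost under the best code?

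The closest earlier work concerns ternary content-addressable memories, where a box must be written as a union of patterns over $\{0,1,*\}$. Up to negation this is our problem. Lakshminarayanan, Rangarajan, and Venkatachary [10] showed that one pattern per interval requires $n-1$ bits. They also proposed to split a value into $r+1$ digits and to write each digit in the order code. This takes about $(r+1)n^{1/(r+1)}$ bits and $2r+1$ patterns per interval, hence $(2r+1)^w$ patterns for a box of dimension $w$. Gray codes [3] save patterns for single intervals, but leave the product over the dimensions. Rottenstreich et al. [12] proved lower bounds for the restricted class of hierarchical codes, and they avoid the product by adding logic to the memory, so that the result is no longer a normal form. In learning theory, large domains are commonly handled by selecting thresholds from the data [2] or by finding them with membership queries [1].

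In this paper, we study the optimal number $E(n,k,w)$ of Boolean Horn clauses needed in the worst case for a Horn clause on $w$ variables. Each variable is encoded separately by $k$ bits, no auxiliary variables are allowed, and the translation must be exact on encoded assignments. With $L=\lceil\log n\rceil$, our results are the following.

- The cost is additive in the number of variables. For every integer $r\ge1$,
$$E(n,k,w)=rw+1\qquad\text{whenever}\qquad 46\,w^2L^3\,n^{1/(r+1)}\le k<\tfrac12(n-1)^{1/r}$$
(Theorem 10). Thus a factor $O(w^2L^3)$ in the code length replaces the bound $(2r+1)^w$ of [10] by $rw+1$, and no code in this range does better.
- With $92w^2L^3$ bits, $wL$ clauses suffice (Theorem 4). An explicit code achieves $wL^2$ clauses with $2w^2L^5$ bits (Theorem 14).
- Short codes are expensive. We have $E(n,k,w)\ge\exp\bigl(w/(8\sqrt k)\bigr)$ for $k\le(n-1)/8$, and $E(n,k,w)\le 2wL\exp\bigl(20w\sqrt{L^3/k}\bigr)$ for $k\ge368L^3$ (Theorems 9 and 5).
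- For $w\ge2$, lower bounds of the same form hold on average over the clauses of one fixed Horn formula, even if the codes are designed for this formula (Theorem 13).

To our knowledge, no earlier data-independent code gives exact translations with both the length and the number of clauses polynomial in $w$ and $\log n$. The tools have well-known ancestors. Dyadic intervals are hashed in sketches for range queries [4]. The pigeonhole step in Lemma 2 occurs in the superimposed codes of Kautz and Singleton [9] and in Ostrand's work on dimension [11]. Lemma 6 is an ordered version of the counting of own subsets in cover-free families [6], and the threshold $w^2$ parallels the nearly quadratic lower bound for these families [5, 6].

## 2 Preliminaries

We use the notation of [7, 8]. Let $D=\{0,\ldots,n-1\}$ be a chain with $n\ge3$, and let $L=\lceil\log n\rceil$, where $\log$ is the binary logarithm. The inequalities $x\ge d$ and $x\le d$ are the positive and negative *literals*. A *clause* is a disjunction of literals, and its *width* is the number of its distinct variables. A clause is *Horn* if at most one of its literals is positive, and *negative* if none is. A *formula* $\varphi$ is a conjunction of $|\varphi|$ clauses, and it is Horn if all of them are. We use the same terms in Boolean logic.

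For a clause $c$ and a variable $x$, let $c_x\subseteq D$ be the set of values that satisfy a literal of $c$ on $x$. If $c_x=D$, then $c$ is a tautology and needs no translation. Otherwise $c_x=D\setminus[a,b]$ for some $0\le a\le b\le n-1$. We call the sets of this form *signs*. There are $n(n+1)/2<n^2$ of them.

A *code* of length $k$ is a mapping $\beta\colon D\to\{0,1\}^k$. A value $d$ *satisfies* a Boolean literal or clause over the $k$ bits if $\beta(d)$ does. A *binarization* of length $k$ provides each variable $x$ with its own $k$ Boolean variables and with a code $\beta_x$ of length $k$. It transforms an assignment $m$ into the Boolean assignment $\beta(m)$ composed of the vectors $\beta_x(m(x))$. A Boolean formula $\psi$ over these variables *represents* $\varphi$ if
$$m\models\varphi\iff\beta(m)\models\psi\qquad\text{for every assignment } m.$$
Nothing is required of Boolean vectors that encode no assignment, since they never occur as examples.

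**Problem:** BINARIZE_HORN_CLAUSES
**Input:** Domain size $n$, length $k\ge1$, and width $w\ge1$.
**Output:** A binarization of length $k$ under which every Horn clause of width at most $w$ is represented by a Boolean Horn formula with at most $s$ clauses, where $s$ is as small as possible.

The optimal $s$ is the *expansion* $E(n,k,w)$, which is infinite if there is no solution. It is nonincreasing in $k$, since codes can be padded. Our upper bounds hold for all clauses, Horn or not, and use one code for all variables. Our lower bounds hold already for negative clauses, and even if $\psi$ need not be Horn. Hence all bounds apply equally to the encoding of boxes by ternary patterns.

## 3 Preserving the Horn Closure

The *order code* has the bits $1,\ldots,n-1$, where bit $i$ of a value $d$ is true if $d\ge i$. It turns each nontrivial literal into a Boolean literal of the same polarity, and therefore $E(n,n-1,w)=1$.

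There is one sense in which this length cannot be improved. A set of vectors over a chain, in particular over $\{0,1\}$, is the set of models of a Horn formula exactly when it is closed under componentwise minimum [7]. Call the example sets $T$ and $F$ *Horn separable* if some Horn formula is true on $T$ and false on $F$. We could demand that a binarization never makes inseparable examples separable.

▶ **Proposition 1.** *Let $\beta$ be a binarization of two variables by injective codes of length $k$. Suppose that $T,F\subseteq D^2$ are Horn separable whenever $\beta(T)$ and $\beta(F)$ are. Then $k\ge n-1$.*

**Proof.** For $d\le n-2$, let $t=(d+1,0)$, $t'=(d,1)$, and $f=(d,0)$. Since $f=\min(t,t')$, the sets $\{t,t'\}$ and $\{f\}$ are not Horn separable, and neither are their images. Hence $\beta(f)$ belongs to the closed set $\{\beta(t),\beta(t'),\min(\beta(t),\beta(t'))\}$. By injectivity it is the third vector. Consequently, in the code of the first variable, the true bits of $d$ form a proper subset of the true bits of $d+1$. As this holds for all $d\le n-2$, there are at least $n-1$ bits. ◀

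A shorter code must give up this property. We will see that it can nevertheless keep short formulas short.

## 4 Binarizing With Few Clauses

The product in the usual translation appears because each inequality is first translated on its own, after which all combinations of the resulting clauses are formed. We approximate each sign in several ways instead. Every approximation may accept wrong values, but no wrong value may be accepted often.

Fix a code. An *$(s,r)$-cover* of a sign $S$ is a sequence $\gamma_1,\ldots,\gamma_s$ of negative Boolean clauses such that each value in $S$ satisfies all of them and each value outside $S$ satisfies at most $r$ of them. With such covers, it is enough to combine the clauses that have the same index.

▶ **Lemma 2.** *If every sign has an $(rw+1,r)$-cover, then every clause $c$ of width at most $w$ is represented by at most $rw+1$ negative Boolean clauses.*

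**Proof.** Let $s=rw+1$ and assume that $c$ is not a tautology. For each variable $x$ of $c$, write a cover $\gamma_1^x,\ldots,\gamma_s^x$ of $c_x$ on the bits of $x$. Put
$$\psi=\bigwedge_{j=1}^{s}\ \bigvee_x\gamma_j^x .$$
If $m\models c$, then $m(x)\in c_x$ for some $x$, so $\beta(m)$ satisfies all clauses of $\psi$. Otherwise the bits of each variable satisfy at most $r$ clauses. Since $rw<s$, some clause is false. ◀

We construct covers by hashing prefixes. Write each value as a binary word $d=d_1\cdots d_L$, most significant bit first, and let $d|_p=d_1\cdots d_p$. For a sign $S=D\setminus[a,b]$, put
$$W(S)=\{a_1\cdots a_{p-1}0\mid a_p=1\}\ \cup\ \{b_1\cdots b_{p-1}1\mid b_p=0\}.$$
A value belongs to $S$ if and only if it has a prefix in $W(S)$. This set contains at most two words of each length $p=1,\ldots,L$.

Let $h_1,\ldots,h_J$ map the binary words of length at most $L$ to $\{0,\ldots,q-1\}$. Their *hash code* has a bit $y_{j,p,v}$ for all $1\le j\le J$, $1\le p\le L$, and $0\le v<q$. In the encoding of $d$, this bit is *false* exactly if $h_j(d|_p)=v$. The length of the code is $JLq$. Define the negative clause
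$$\gamma_j(S)=\bigvee_{u\in W(S)}\neg y_{j,|u|,h_j(u)} .$$
Every value in $S$ satisfies $\gamma_j(S)$. A value $d\notin S$ satisfies it only through a *collision*, that is, if
$$h_j\bigl(d|_{|u|}\bigr)=h_j(u)\quad\text{and}\quad d|_{|u|}\ne u\qquad\text{for some } u\in W(S). \tag{1}$$

▶ **Lemma 3.** *Let $w\ge1$ and $0\le r<L$ be integers. There is a code of length at most $46\,w^2L^3n^{1/(r+1)}$ under which every sign has an $(rw+1,r)$-cover.*

**Proof.** Put
$$s=rw+1,\qquad t=\lceil L/(r+1)\rceil,\qquad q=\lceil 22\,wL\,n^{1/(r+1)}\rceil .$$
Choose $J=ts$ functions $h_j$ independently and uniformly at random, and divide them into $t$ groups of size $s$.

Fix a sign $S$. For each $d\notin S$ and each $j$, the event (1) has probability at most $2L/q$. The clauses $\gamma_j(S)$ of one group fail to be an $(s,r)$-cover only if some $d\notin S$ has collisions for $r+1$ indices of the group. Since $s\le(r+1)w$, we have $\binom{s}{r+1}\le(ew)^{r+1}$. Hence the probability of failure is at most
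$$n\binom{s}{r+1}\Bigl(\frac{2L}{q}\Bigr)^{r+1}\le n\Bigl(\frac{2ewL}{q}\Bigr)^{r+1}\le\Bigl(\frac e{11}\Bigr)^{r+1}\le4^{-(r+1)} .$$
All $t$ groups fail with probability at most $4^{-(r+1)t}\le4^{-L}\le n^{-2}$. There are fewer than $n^2$ signs, so for some choice of the functions every sign is covered by one of the groups.

Finally, $t\le2L/(r+1)$ gives $J\le2wL$, and $q\le23\,wL\,n^{1/(r+1)}$. This bounds the length $JLq$ as claimed. ◀

▶ **Theorem 4.** *If $0\le r<L$ and $k\ge46\,w^2L^3n^{1/(r+1)}$, then $E(n,k,w)\le rw+1$. In particular, $E(n,k,w)\le wL$ for $k\ge92w^2L^3$.*

**Proof.** Combine Lemmas 2 and 3, noting that negative clauses are Horn. For the second statement, take $r=L-1$ and use $n^{1/L}\le2$. ◀

A code designed for a small width can also serve wider clauses. In that case we combine the members of the covers at random.

▶ **Theorem 5.** *If $k\ge368L^3$, then $E(n,k,w)\le2wL\exp\bigl(20w\sqrt{L^3/k}\bigr)$.*

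**Proof.** Let $z=\sqrt{k/(92L^3)}\ge2$ and $v=\lfloor z\rfloor$, so that $v\ge2$ and $v\ge2z/3$. Apply Lemma 3 with width $v$ and $r=L-1$. The code has length at most $92v^2L^3\le k$. A value outside a sign satisfies less than a fraction $1/v$ of the clauses in the cover of this sign.

Let $c$ be a nontautological clause of width at most $w$. For each variable $x$ of $c$, independently choose a uniformly random member of the cover of $c_x$. Let $\gamma$ be the disjunction of the chosen clauses. If $m\models c$, then $\beta(m)\models\gamma$. Otherwise $\beta(m)$ falsifies $\gamma$ with probability at least $(1-1/v)^w\ge4^{-w/v}$.

Take the conjunction of $\lceil wL\,4^{w/v}\rceil$ independent clauses of this kind. The probability that it accepts one of the at most $n^w$ falsifying assignments to the variables of $c$ is at most $n^we^{-wL}<1$. Hence some choice represents $c$. The bound follows from $(\ln4)/v\le\frac32\sqrt{92}\,(\ln4)\sqrt{L^3/k}\le20\sqrt{L^3/k}$. ◀

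## 5 Bounding the Number of Clauses From Below

Now let the code be arbitrary. A Boolean clause that helps to express $x\le d$ must contain a literal satisfied by $d$. If the code is short, larger values can imitate $d$ on such literals.

Call a value $d\le n-2$ *$r$-hard* if any set of at most $r$ Boolean literals satisfied by $d$ is also satisfied, simultaneously, by some value larger than $d$. Put
$$N(k,r)=\sum_{i=1}^r\binom{2k}{i}.$$
We have $N(k,r)\le(2k)^r$, and also $N(k,r)\le(2ek/r)^r$ for $1\le r\le2k$.

▶ **Lemma 6.** *Under any code of length $k$, at most $N(k,r)$ of the values $0,\ldots,n-2$ are not $r$-hard.*

**Proof.** If $d$ is not $r$-hard, then it is the largest value satisfying all literals of some set of size at most $r$. This set is nonempty, since $d<n-1$, and it determines $d$. There are only $2k$ literals. ◀

For exponential bounds we need a random imitation that works for every literal. Call a value $d\le n-2$ *$\varepsilon$-spread* if there is a probability distribution on $\{d+1,\ldots,n-1\}$ under which each Boolean literal satisfied by $d$ is satisfied with probability at least $\varepsilon$. The uniform distribution takes care of frequent literals. A typical value has few rare literals, and hardness takes care of those.

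▶ **Lemma 7.** *Let $1\le r\le k$ and $N(k,r)\le(n-1)/4$. Under any code of length $k$, at least half of the values $0,\ldots,n-2$ are $\varepsilon$-spread for $\varepsilon=\frac18\sqrt{r/k}$.*

**Proof.** Call a literal *rare at $d$* if it is satisfied by $d$ and by fewer than $2\varepsilon(n-1)$ larger values.

Fix a literal. For the different values satisfying it, the numbers of larger values satisfying it are pairwise distinct. For an $r$-hard value this number is positive. Hence the literal is rare at no more than $2\varepsilon(n-1)$ hard values. Altogether there are at most $4k\varepsilon(n-1)$ pairs of a hard value and a literal rare at it. Therefore at most $(n-1)/4$ hard values have more than $16k\varepsilon$ rare literals. By Lemma 6, at least $(n-1)/2$ values are $r$-hard and have at most $16k\varepsilon=r/(4\varepsilon)$ rare literals.

Let $d$ be such a value. Divide its rare literals into $g=\lceil1/(4\varepsilon)\rceil$ possibly empty groups of size at most $r$. Since $\varepsilon\le1/8$, we have $g\le1/(2\varepsilon)$. For each group, choose a witness larger than $d$ that satisfies all its literals.

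With probability $1/2$ draw the witness of a uniformly random group, and otherwise draw uniformly from $\{d+1,\ldots,n-1\}$. A rare literal is satisfied with probability at least $1/(2g)\ge\varepsilon$. Any other literal satisfied by $d$ is satisfied with probability at least $\frac12\cdot2\varepsilon=\varepsilon$. ◀

Since the variables are encoded separately, their imitations can be chosen independently.

▶ **Lemma 8.** *Let $c=(x_1\le d_1)\vee\cdots\vee(x_w\le d_w)$, with distinct variables and all $d_i\le n-2$. Let $\psi$ be any Boolean formula representing $c$ under a binarization $\beta$.*

1. *If $d_i$ is $r$-hard under $\beta_{x_i}$ for $h$ indices $i$, then $|\psi|\ge rh+1$.*
2. *If $d_i$ is $\varepsilon$-spread under $\beta_{x_i}$ for $h$ indices $i$, then $|\psi|\ge e^{\varepsilon h}$.*

**Proof.** Delete the clauses of $\psi$ that hold for all encoded assignments. Let $\gamma$ be a remaining clause, falsified by some $\beta(m)$. Changing $m(x_i)$ to $d_i$ produces a model of $c$, whose encoding must satisfy $\gamma$. Only bits of $x_i$ have changed. Hence, for every $i$, the clause $\gamma$ contains a literal $\lambda_i(\gamma)$ on the bits of $x_i$ that is satisfied by $d_i$.

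In both parts, let $I$ be the set of the $h$ given indices, and set all variables other than the $x_i$ with $i\in I$ to $n-1$.

For the first part, suppose that $|\psi|\le rh$. Divide the clauses into groups $\psi_i$, $i\in I$, of size at most $r$. Give $x_i$ a value larger than $d_i$ that satisfies $\lambda_i(\gamma)$ for all $\gamma\in\psi_i$. The resulting assignment falsifies $c$, but its encoding satisfies $\psi$. This is a contradiction.

For the second part, draw the values of $x_i$, $i\in I$, independently from the distributions belonging to $d_i$. The resulting assignment always falsifies $c$, so its encoding falsifies some clause of $\psi$. A fixed clause $\gamma$ is false only if all $\lambda_i(\gamma)$ with $i\in I$ are false. This has probability at most $(1-\varepsilon)^h\le e^{-\varepsilon h}$. Hence $|\psi|\,e^{-\varepsilon h}\ge1$. ◀

▶ **Theorem 9.** *Let $r\ge1$ be an integer.*

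1. *If $N(k,r)<n-1$, then $E(n,k,w)\ge rw+1$.*
2. *If $r\le k$ and $N(k,r)\le(n-1)/4$, then $E(n,k,w)\ge\exp\bigl(\frac w8\sqrt{r/k}\bigr)$.*

*In particular, $E(n,k,w)\ge\exp\bigl(w/(8\sqrt k)\bigr)$ for $k\le(n-1)/8$.*

**Proof.** Given a binarization, choose a bound $d_i$ for each of $w$ variables by Lemma 6 or Lemma 7, respectively, and apply Lemma 8 with $h=w$. The last statement is the case $r=1$. ◀

## 6 Trading Variables for Clauses

The bounds of the last two sections meet. For small $w$, the expansion is a staircase function of $k$, with steps of height $w$ near $k=n,\ n^{1/2},\ n^{1/3},\ldots$

▶ **Theorem 10.** *If $r\ge1$ is an integer and $46\,w^2L^3n^{1/(r+1)}\le k<\frac12(n-1)^{1/r}$, then $E(n,k,w)=rw+1$. In particular, fix $0<\alpha<1$ such that $1/\alpha$ is not an integer, and let $w=n^{o(1)}$. Then for all sufficiently large $n$,*
$$E(n,\lfloor n^\alpha\rfloor,w)=\lfloor1/\alpha\rfloor\,w+1 .$$

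**Proof.** The hypothesis gives $N(k,r)\le(2k)^r<n-1$, which also implies $r<L$. Hence Theorem 4 and the first part of Theorem 9 both apply. For the second statement, $r=\lfloor1/\alpha\rfloor$ satisfies $1/(r+1)<\alpha<1/r$. ◀

The order of magnitude is determined on a much larger range of parameters.

▶ **Corollary 11.** *Fix $\delta>0$. If $n$ is large and $(w^2L^3)^{1+\delta}\le k<(n-1)/2$, then*
$$E(n,k,w)=\Theta\Bigl(\frac{w\log n}{\log k}\Bigr).$$

**Proof.** Let $\eta=\delta/(2+2\delta)$. Then $k/(w^2L^3)\ge k^{2\eta}$, and $k^\eta\ge46$ for large $n$. Define $r$ by $r+1=\lceil\log n/(\eta\log k)\rceil$. Then $r<L$ and $46\,n^{1/(r+1)}\le k^{2\eta}$, so Theorem 4 gives the upper bound.

For the lower bound, take the largest $r$ with $(2k)^r<n-1$. Then $r\ge1$, and hence $2r\ge r+1\ge\log(n-1)/\log(2k)$. Apply the first part of Theorem 9. ◀

We can now assess the argument against binarization. It is correct for every code of logarithmic length. However, the expansion becomes polynomial at about $w^2$ bits, which can be far fewer than $n$.

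▶ **Corollary 12.** *Fix an integer $C\ge1$.*

1. *If $k\le CL$ and $n$ is large, then $E(n,k,w)\ge2^{\Omega(w)}$.*
2. *The least $k$ with $E(n,k,w)\le(wL)^C$ satisfies*
$$\min\Bigl(\frac{n-1}8,\ \frac{w^2}{64\,C^2\ln^2(wL)}\Bigr)\le k\le\min\bigl(n-1,\ 92w^2L^3\bigr).$$

**Proof.** In the first part we may assume $k=CL$. Choose a constant $0<\eta\le1$ with $(2eC/\eta)^\eta\le\sqrt2$, and let $r=\lfloor\eta L\rfloor$. The function $z\mapsto(2ek/z)^z$ increases on $(0,2k]$. Thus, for large $n$,
$$N(k,r)\le(2eC/\eta)^{\eta L}\le2^{L/2}\le(n-1)/4 .$$
Since $r/k\ge\eta/(2C)$ for large $n$, the second part of Theorem 9 proves the claim.

In the second part, the upper bound comes from the order code and Theorem 4. If $k\le(n-1)/8$, then Theorem 9 gives $w/(8\sqrt k)\le C\ln(wL)$, which is the lower bound. ◀

## 7 Binarizing Offline and Online

So far the code had to serve all clauses. In an offline setting we may inspect the data first and adapt the code of each variable to the formula at hand. Boolean clauses could moreover be shared between several original clauses. We show that both liberties gain little in the worst case.

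Let $w\ge2$. Take the variables $x_{i,z}$ with $1\le i\le w$ and $z\in\mathbb Z_{n-1}$. Let $\varphi_{n,w}$ be the Horn formula consisting of the $(n-1)^2$ clauses
$$(x_{1,z+d}\le d)\vee(x_{2,z}\le d)\vee\cdots\vee(x_{w,z}\le d),\qquad z\in\mathbb Z_{n-1},\quad0\le d\le n-2 .$$
Different clauses have different sets of variables. Each variable occurs exactly once with each bound $d$.

▶ **Theorem 13.** *Let $w\ge2$ and $r\ge1$, and let a Boolean formula $\psi$ represent $\varphi=\varphi_{n,w}$ under any binarization of length $k$. Then*
$$\frac{|\psi|}{|\varphi|}\ge rw\Bigl(1-\frac{N(k,r)}{n-1}\Bigr)+1 .$$
*If $r\le k$ and $N(k,r)\le(n-1)/4$, then also $|\psi|/|\varphi|\ge\exp\bigl(\frac w{16}\sqrt{r/k}\bigr)$.*

**Proof.** For a clause $c$ of $\varphi$, let $A_c$ be the set of assignments that are $0$ outside the variables of $c$. Every other clause has a variable outside $c$ and therefore holds on $A_c$. Let $\psi_c$ consist of the clauses of $\psi$ falsified by $\beta(m)$ for some $m\in A_c$. For $m\in A_c$ we have
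$$m\models c\iff m\models\varphi\iff\beta(m)\models\psi\iff\beta(m)\models\psi_c .$$
Hence $\psi_c$ represents $c$ once the bits of each other variable $x$ are fixed to $\beta_x(0)$.

The sets $\psi_c$ are pairwise disjoint. Indeed, suppose that a clause $\gamma$ of $\psi$ is falsified by $\beta(m)$ and $\beta(m')$, where $m\in A_c$, $m'\in A_{c'}$, and $c\ne c'$. In $m''=\min(m,m')$ each variable takes its value from $m$ or from $m'$, so $\beta(m'')$ falsifies every literal of $\gamma$. But $m''$ is nonzero only on the common variables of $c$ and $c'$, of which there are fewer than $w$. Thus $m''\models\varphi$, a contradiction.

Let $h(c)$ be the number of $r$-hard bounds in $c$. Since each variable occurs once with each bound, Lemma 6 shows that the average of $h(c)$ is at least $w\bigl(1-N(k,r)/(n-1)\bigr)$. By Lemma 8 we have $|\psi|\ge\sum_c(r\,h(c)+1)$, which proves the first claim.

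For the second claim, let $h(c)$ count the $\varepsilon$-spread bounds instead, with $\varepsilon=\frac18\sqrt{r/k}$. Its average is at least $w/2$ by Lemma 7. Lemma 8 and convexity give $|\psi|\ge\sum_ce^{\varepsilon h(c)}\ge|\varphi|\,e^{\varepsilon w/2}$. ◀

For $k=\lfloor n^\alpha\rfloor$ and $r=\lfloor1/\alpha\rfloor$ as in Theorem 10, we have $N(k,r)=o(n)$. A binarization designed for $\varphi_{n,w}$ therefore needs $(1-o(1))(rw+1)$ Boolean clauses per original clause, while the code of Lemma 3 achieves $rw+1$ without knowing the formula.

In the online setting, we want to fix the code before the first example arrives and to compute it quickly. Lemma 3 is probabilistic. Following Kautz and Singleton [9], we can replace its random functions by polynomials. Put $r=L(L-1)$ and $s=rw+1$. Let $q$ be the least prime with $q\ge s$, so that $q\le2s$ by Bertrand's postulate. We use the hash code of the functions
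$$h_j(u_1\cdots u_p)=\Bigl(\sum_{i=1}^pu_i\,j^{\,i-1}\Bigr)\bmod q,\qquad j=1,\ldots,s .$$
Algorithm 1 performs the translation, where $y^x_{j,p,v}$ denotes a bit of the variable $x$.

**Algorithm 1** Translate Clause

**Input:** Clause $c$ over $D$ of width at most $w$.
**Output:** Boolean Horn formula $\psi$ representing $c$.

```
 1: function TRANSLATE(c)
 2:     ψ ← ⊤
 3:     if c is a tautology then return ψ
 4:     for j ← 1 to s do                   ▷ One clause per hash function.
 5:         γ ← ⊥
 6:         for all variables x of c do
 7:             for all u ∈ W(c_x) do       ▷ At most 2L prefixes.
 8:                 γ ← γ ∨ ¬y^x[j, |u|, h_j(u)]
 9:         ψ ← ψ ∧ γ
10:     return ψ
```

▶ **Theorem 14.** *The code above has length at most $2w^2L^5$. Under this code, Algorithm 1 represents every clause of width at most $w$ by at most $wL^2$ Boolean Horn clauses. Encoding a value and translating a clause take deterministic time polynomial in $w$ and $L$.*

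**Proof.** Two distinct words of length $p$ define distinct polynomials of degree less than $p$ modulo $q$. The points $1,\ldots,s$ are distinct modulo $q$, so the words collide for at most $p-1$ indices $j$. For a sign $S$ and a value $d\notin S$, the event (1) therefore occurs for at most $2\sum_{p=1}^L(p-1)=r$ indices. Thus $\gamma_1(S),\ldots,\gamma_s(S)$ is an $(s,r)$-cover, and Algorithm 1 builds the formula of Lemma 2.

We have $s\le wL^2$ and $sLq\le2s^2L\le2w^2L^5$. Since $s$ and $q$ are polynomial in $w$ and $L$, so is the time for finding $q$, evaluating the functions, and running the loops. ◀

Taking $w=\ell$, we obtain a fixed binarization of $D^\ell$ with at most $2\ell^3L^5$ Boolean variables. If a stream of examples is labeled by a Horn formula $\varphi$, then the binarized stream is labeled by a Boolean Horn formula with at most $\ell L^2|\varphi|$ clauses.

## 8 Concluding Remarks

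Binarization by separate codes needs $n-1$ bits per variable to keep inseparable examples inseparable, but only $O(w^2\log^3n)$ bits to keep formulas of width $w$ short. We determined the expansion exactly on the plateaus of Theorem 10, and located the onset of polynomial expansion up to polylogarithmic factors.

The constants make our codes shorter than the order code only for large domains, and their bits are not meant to be read by a human. The argument of [8] that signed formulas are easier to interpret is therefore unaffected. We leave open the correct power of $\log n$ in Corollary 12, as well as the expansion when a bit may depend on several variables.
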